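# Twisted Subspace Clustering without Bad Local Minima, in Every Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

In twisted subspace clustering, points from a union of $m$ subspaces are each observed through their own underdetermined linear map. Wipf, Dong and Xin (2016) proposed a Bayesian cost for this problem and stated that, when the subspaces are lines, all of its local minimizers are correct in the low-noise limit. Can such a guarantee hold in higher dimensions? We show that the statement already fails for two lines in $\mathbb R^3$, so the cost has to change. We then prove the intended conclusion, for subspaces of arbitrary dimensions at most $r$, using a penalized Gaussian marginal likelihood of the monomials of the data. Given enough i.i.d. points and only $r+1$ measurements of each, every stationary point recovers the points, subspaces and labels exactly in the limit. No incoherence, separation or conditioning assumption is needed, and the sample size is polynomial for fixed $m$. Simple EM updates reach a point covered by this guarantee from any initialization.

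## 1 Introduction

Fitting a single subspace to data is a non-convex problem, yet local search solves it reliably. Much less is understood when the data occupy several subspaces and each point is only partly observed, as happens in motion segmentation with occlusions or in reflectance estimation. The labels are then needed to complete the points, while the completed points are needed to find the labels. It is natural to ask for a single cost function that resolves both without trapping a descent method.

### 1.1 Problem Description

Let $\mathcal S_1,\dots,\mathcal S_m\subset\mathbb R^d$ be nonzero subspaces, none contained in another, with dimensions $d_k\le r<d$ and union $\mathcal U$. For latent points $x_j\in\mathcal S_{k(j)}$ we observe

$$y_j=A_jx_j,\qquad j=1,\dots,n, \tag{1}$$

where each *twist* $A_j\in\mathbb R^{p_j\times d}$ is known and has full row rank. Missing entries correspond to twists that select coordinates. The goal is to recover every $x_j$ and its subspace.

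### 1.2 Existing Solutions

Wipf et al. (2016) minimize

$$\mathcal L(\{\Gamma_i\},W)=\sum_j y_j^\top\Sigma_j^{-1}y_j+\log|\Sigma_j|,\qquad \Sigma_j=\lambda I+\sum_{i=1}^m w_{ij}A_j\Gamma_iA_j^\top, \tag{2}$$

over $\Gamma_i\succeq0$ and $W\ge0$. Their Theorem 1 assumes that all $d_k=1$, that all $p_j>1$, and that the twists of each cluster have no common nonzero null vector. It asserts that, as $\lambda\to0$, every local minimizer has bases $\Gamma_i$ spanning the true lines and weights indicating the true labels. Section 5 gives a counterexample. The earlier result for a single line (Xin & Wipf, 2015) is unaffected.

With missing entries, generic subspaces are identifiable from $r+1$ entries per point and $O(rd)$ points per subspace (Pimentel-Alarcón & Nowak, 2016), but this result relies on combinatorial search. Guarantees for tractable methods require more entries, together with incoherence or separation (Eriksson et al., 2012; Tsakiris & Vidal, 2018). Li et al. (2026) describe the gap as open.

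The closest approach to ours replaces each point by its monomials of degree $q$, as in generalized PCA (Vidal et al., 2005), and then performs low-rank completion (Ongie et al., 2017; Goyens et al., 2021). Ongie et al. (2021) prove that the lifted subspace is identifiable from $O(rm^{1/q})$ entries per point when every sampling pattern is observed repeatedly. These works do not exclude bad local minima. Low-rank completion also requires each lifted point to have more measurements than the lifted rank, which fails in our main regime.

### 1.3 Overview of Contributions

Sections 2 and 3 present the model and its EM updates. Section 4 states the guarantees, Section 5 gives the counterexample, and all proofs are in the Appendix.

- We give a cost with no bad stationary points for subspaces of any dimensions, using the minimal $r+1$ measurements per point. The result covers every arrangement under continuous random twists, and almost every arrangement under missing entries.
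- For completely arbitrary twists, we show that every stationary point learns the equations of $\mathcal U$ visible through all but a bounded number of them.
- We bound the number of EM iterations from any initialization.
- We show that (2) has bad local minima under the hypotheses of the original theorem, however many points are observed.

## 2 Model Description

Fix a degree $q$. A *form* is a homogeneous polynomial of degree $q$. Let $\nu(x)\in\mathbb R^D$ list the monomials of degree $q$, so that $D=\binom{d+q-1}{q}$. If all twists select $p$ coordinates, we omit monomials involving more than $p$ variables and let $D$ count the rest. We identify $f\in\mathbb R^D$ with the form $f(x)=f^\top\nu(x)$.

Put $\xi_j=\nu(x_j)$, and let $\eta_j\in\mathbb R^{P_j}$ list the degree-$q$ monomials of $y_j$. Then

$$\eta_j=\Phi_j\xi_j$$

for a known matrix $\Phi_j=\Phi(A_j)$ of full row rank. Its row space $\mathcal R_j$ consists of the forms $g\circ A_j$.

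We give the lifted points a common prior $\mathcal N(0,\Gamma)$, and give $\Gamma\succ0$ the improper hyperprior $|\Gamma|^{\beta/2}\exp(-\frac\lambda2\operatorname{tr}\Gamma^{-1})$, where $0<\beta<n$ and $\lambda>0$. Marginalizing the $\xi_j$ produces the cost

$$\mathcal F_\lambda(\Gamma)=\sum_j\Big[\eta_j^\top(\Phi_j\Gamma\Phi_j^\top)^{-1}\eta_j+\log|\Phi_j\Gamma\Phi_j^\top|\Big]-\beta\log|\Gamma|+\lambda\operatorname{tr}\Gamma^{-1}. \tag{3}$$

The sum is the noiseless version of (2) for the lifted data, with one basis and unit weights. The parameter $\lambda$ again acts as a variance floor. The $\beta$ term is a boundary-avoiding prior of the kind used by Chung et al. (2015).

Labels do not appear in (3). Instead, a form vanishing on $\mathcal U$ is a direction in which the lifted data have zero variance, so we expect $\Gamma^{-1}$ to be of order $1/\lambda$ there. For fully observed data, this principle underlies Christoffel-function methods (Pauwels et al., 2021).

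## 3 Algorithm Derivation

Define $B_j=\Phi_j^\top(\Phi_j\Gamma\Phi_j^\top)^{-1}\Phi_j$. The posterior of $\xi_j$ has mean $\hat\xi_j=\Gamma\Phi_j^\top(\Phi_j\Gamma\Phi_j^\top)^{-1}\eta_j$ and covariance $\Gamma-\Gamma B_j\Gamma$. The EM update (Dempster et al., 1977) is therefore

$$\Gamma^+=\frac1{n-\beta}\Big[\lambda I+\sum_j\big(\hat\xi_j\hat\xi_j^\top+\Gamma-\Gamma B_j\Gamma\big)\Big]. \tag{4}$$

The gradient of the cost is

$$\nabla\mathcal F_\lambda=\sum_j\big(B_j-B_j\xi_j\xi_j^\top B_j\big)-\beta\Gamma^{-1}-\lambda\Gamma^{-2}. \tag{5}$$

We call $\Gamma$ *nearly stationary* if

$$-\tfrac\beta2\Gamma^{-1}\preceq\nabla\mathcal F_\lambda(\Gamma)\preceq\tfrac\beta2\Gamma^{-1}. \tag{6}$$

All local minimizers and saddle points satisfy (6). It also serves as a stopping rule.

**Proposition 1.** *Suppose that every nonzero $v\in\mathbb R^D$ satisfies $\Phi_jv\ne0$ for more than $2\beta D$ indices $j$. Then $\mathcal F_\lambda$ has a global minimizer. For $\lambda\le1$ and any initial $\Gamma\succ0$, all but at most*

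$$12D(n/\beta)^2\log(1/\lambda)+c$$

*iterates of (4) are nearly stationary, where $c$ does not depend on $\lambda$.*

## 4 Cost Function Analysis

Let $\lambda_t\to0$, and let $\Gamma_t$ be nearly stationary for $\mathcal F_{\lambda_t}$. The matrices $\lambda_t\Gamma_t^{-1}$ are bounded, as shown in Appendix A. We call the range $\mathcal Z$ of any of their limit points a *limiting solution*. This is a space of forms, and we say that it is *subspace optimal* if the following hold for every $j$:

1. The only common zero of $\mathcal Z$ in $\mathcal X_j=\{z:A_jz=y_j\}$ is $x_j$.
2. $\{\nabla f(x_j):f\in\mathcal Z\}=\mathcal S_{k(j)}^\perp$.

The first condition recovers the point. The second recovers its subspace by differentiation, as in Vidal et al. (2005). The projectors onto the recovered subspaces and the membership indicators then give the bases and weights sought by Wipf et al. (2016).

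We assume throughout this section that the $x_j$ are i.i.d. and independent of the twists, with law $\sum_k\pi_k\mu_k$ and all $\pi_k>0$. Each $\mu_k$ is supported on $\mathcal S_k$. It gives no mass to the zero set of any homogeneous polynomial that is not identically zero on $\mathcal S_k$. Finally, for some $L$,

$$f(x)^2\le L\,\mathrm E[f(x_1)^2]\quad\text{for all forms } f \text{ and all } x \text{ in the support}. \tag{7}$$

Every compactly supported law has a finite $L$. If each $\mu_k$ is an injective linear image of the uniform law on a sphere, rotation invariance allows $L=\max_k\pi_k^{-1}\binom{d_k+q-1}{q}$, however ill-conditioned the clusters are.

An arrangement is *generic* if $\mathcal S_k=\operatorname{range}(U_k)$ with $(U_1,\dots,U_m)$ outside a Lebesgue-null set.

**Theorem 1.** *Let $r+1\le p\le d$, $q\ge m$ and $\delta\in(0,1)$. Suppose that the twists are i.i.d. $p\times d$ matrices and that one of the following holds.*

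*(i) Their law has a density, and the arrangement is arbitrary. Put $\theta=1$.*

*(ii) They select $p$ coordinates uniformly at random, and the arrangement is generic. Put $\theta=1/D$.*

*Set $\beta=\theta n/(8D)$, and assume that*

$$n\ge384\,\theta^{-1}LD^3\log(10nD/\delta). \tag{8}$$

*Then, with probability at least $1-3\delta$, the hypothesis of Proposition 1 holds and every limiting solution of (3) is subspace optimal.*

For lines, $p\ge r+1$ is the requirement $p_j>1$ of Wipf et al. (2016). It cannot be weakened. If $p\le r$, two generic $r$-dimensional subspaces both map onto $\mathbb R^p$, and every observation is consistent with both labels. Note also that the angles between subspaces and the conditioning of the twists do not enter (8).

Theorem 1 cannot be obtained from a low-rank recovery theorem applied to the lifted data. For independent $r$-dimensional subspaces with $p=r+1$ and $q=m$,

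$$\frac{\text{measurements per lifted point}}{\text{lifted rank}}=\frac{\binom{r+m}{m}}{m\binom{r+m-1}{m}}=\frac1r+\frac1m .$$

This ratio is at most one when $r,m\ge2$, and it can be arbitrarily small.

With more measurements, the degree need not grow with $m$.

**Corollary 1.** *For generic arrangements, in both cases of Theorem 1, the condition $q\ge m$ may be replaced by the following: $q\ge2$, and for some positive integer $s$,*

$$p\ge rs+1,\qquad m\le\binom{s+q-1}{q}-s+1 .$$

For fixed $q$, this permits $p=O(rm^{1/q})$ with a polynomial sample size. That is the order at which Ongie et al. (2021) obtain identifiability alone.

Both results rest on a statement that makes no assumption about the twists. Let $\mathcal V\subset\mathbb R^D$ be the space of forms vanishing on $\mathcal U$. Let $\mathcal V_j=\mathcal V\cap\mathcal R_j$ be the equations visible through the $j$-th twist. For missing entries, these spaces generate the constraint matrix of Ongie et al. (2021).

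**Theorem 2.** *Fix arbitrary twists $A_1,\dots,A_n$, and let $\beta\ge48LD^2\log(10nD/\delta)$. With probability at least $1-\delta$, every limiting solution satisfies $\mathcal Z\subset\mathcal V$ and*

$$\sum_j\big[\dim\mathcal V_j-\dim(\mathcal Z\cap\mathcal V_j)\big]\le2\beta D .$$

Thus no false equation is learned, and $\mathcal Z$ contains $\mathcal V_j$ for all but $2\beta D$ indices. For the smallest permitted $\beta$, this bound grows only logarithmically with $n$.

The slack in (6) also extends both theorems to adversarial noise of order $\sqrt\lambda$.

**Proposition 2.** *Suppose that we observe $A_j\tilde x_j$, where $\|\nu(\tilde x_j)-\nu(x_j)\|\le\beta\sqrt\lambda/(6n^2)$ for all $j$. Then every stationary point of the resulting cost is nearly stationary for the noiseless cost.*

## 5 Worked Example: Two Lines with Missing Entries

Let $u_1=(1,1,1)$ and $u_2=(2,1,3)$. Suppose that every $x_j$ is a nonzero multiple of $u_1$ or $u_2$, that every twist selects two coordinates, and that all six combinations of line and pattern occur. The hypotheses of Theorem 1 of Wipf et al. (2016) then hold.

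The instance is also identifiable. Patterns $\{1,2\}$ and $\{2,3\}$ allow only one other pair of lines, spanned by

$$v_1=(1,1,3),\qquad v_2=(2,1,1),$$

and pattern $\{1,3\}$ excludes that pair. Nonetheless, the wrong pair traps (2).

**Proposition 3.** *For these data and all small $\lambda>0$, the cost (2) has local minimizers that converge, as $\lambda\to0$, to a point with $\Gamma_1=v_1v_1^\top$ and $\Gamma_2=v_2v_2^\top$.*

Both components are in use at these minimizers. They are minimal over a neighborhood that does not shrink with $\lambda$.

In contrast, for $q=2$ the visible equations are

$$(z_1-z_2)(z_1-2z_2),\qquad(z_3-z_2)(z_3-3z_2),\qquad(z_3-z_1)(2z_3-3z_1).$$

Substitution shows that their span is subspace optimal. Under the hypotheses of Theorem 2, every limiting solution of (3) is therefore correct once each pattern occurs more than $2\beta D$ times.

## 6 Conclusions

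A marginal likelihood for twisted subspace clustering can be free of bad stationary points in every subspace dimension, using the fewest possible measurements per point. This comes at a price. We assume random latent points and use far more of them than identifiability requires. At $p=r+1$ the lifted dimension can be exponential in $m$. As in the original analysis, exactness is asserted only in the limit $\lambda\to0$. We leave open whether a cost of size polynomial in both $m$ and $d$ can have the same guarantee at $p=r+1$.

## Appendix

### A. Proof of Theorem 2

Let $C=\mathrm E[\xi_1\xi_1^\top]$. Our assumption on the $\mu_k$ gives $\ker C=\mathcal V$. As is common in landscape analysis (Ge et al., 2017), we test the gradient against the displacement from the truth, here $\Gamma-C$.

Write $C=TT^\top$ with $T$ of full column rank, and $\xi_j=Tz_j$. Then $\mathrm E[z_jz_j^\top]=I$. Applying (7) to an $f$ with $T^\top f=z_j$ gives $\|z_j\|^2\le L$. In particular, $L\ge1$.

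Let $O_j$ have orthonormal columns spanning the row space of $\Phi_jT$. It has $P_j-\dim\mathcal V_j$ columns. Define

$$\zeta_j=O_j^\top z_j,\qquad G_j=O_j^\top T^\top B_jTO_j,\qquad\kappa=\operatorname{tr}(C\Gamma^{-1}).$$

Then $\mathrm E[\zeta_j\zeta_j^\top]=I$ and $\|\zeta_j\|^2\le L$.

The matrix $\Pi_j=\Gamma^{1/2}B_j\Gamma^{1/2}$ is the orthogonal projector onto $\Gamma^{1/2}\mathcal R_j$. Hence $B_j\preceq\Gamma^{-1}$, $B_j\Gamma B_j=B_j$, and $0\preceq G_j\preceq\kappa I$. Using $\Phi_jT=\Phi_jTO_jO_j^\top$, we obtain

$$\langle B_j-B_j\xi_j\xi_j^\top B_j,\ \Gamma-C\rangle=P_j-\operatorname{tr}G_j+\zeta_j^\top(G_j^2-G_j)\zeta_j=\dim\mathcal V_j+g_j, \tag{9}$$

where $g_j=\operatorname{tr}(I-G_j)+\zeta_j^\top(G_j^2-G_j)\zeta_j$.

**Lemma 1.** *With probability at least $1-\delta$, every $\Gamma\succ0$ satisfies $\sum_jg_j\ge-\frac\beta4(1+\kappa)$.*

*Proof.* Put $\tau=1/(1+\kappa)$ and $X_j=\tau(G_j-I)$, so that $\|X_j\|\le1$. Since $\tau\le1$,

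$$\tau g_j=\zeta_j^\top(X_j+X_j^2/\tau)\zeta_j-\operatorname{tr}X_j\ \ge\ \psi_j(X_j),$$

where $\psi_j(X)=\zeta_j^\top(X+X^2)\zeta_j-\operatorname{tr}X$.

Fix a symmetric $X$ with $\|X\|\le1$, and let $Y=\zeta_j^\top(X+X^2)\zeta_j$. Then

$$|Y|\le2L,\qquad\mathrm EY=\operatorname{tr}X+\|X\|_F^2,\qquad\mathrm EY^2\le L\|X+X^2\|_F^2\le4L\|X\|_F^2 .$$

Because $e^{-u}\le1-u+u^2$ for $|u|\le1$, it follows that $\mathrm E\,e^{-\psi_j(X)/(4L)}\le1$. For any fixed tuple $(X_j)$, independence and Markov's inequality give

$$\Pr\Big[\sum_j\psi_j(X_j)\le-4Lu\Big]\le e^{-u}. \tag{10}$$

To make this uniform, we use a corollary of Warren's theorem (Warren, 1968; Goldberg & Jerrum, 1995). It states that $M\ge N$ real polynomials of degree at most $\Delta$ in $N$ variables realize at most $(8e\Delta M/N)^N$ sign vectors in $\{-,0,+\}^M$.

Compare each entry of each $X_j$ with each multiple of $1/(nD)$ in $[-1,1]$. After multiplication by $|\Phi_j\Gamma\Phi_j^\top|>0$, each comparison is the sign of a polynomial of degree at most $D+1$ in $(\Gamma,\tau)$. Since $D\ge2$, we may take $N=D^2$ and $M=3n^2D^3$. This gives at most $(10nD)^{2D^2}$ sign vectors.

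Choose one tuple $(X_j)$ for each sign vector that occurs. These choices do not depend on the $x_j$. Tuples with the same sign vector differ by at most $1/n$ in operator norm and in trace, for each $j$. Their values of $\sum_j\psi_j$ therefore differ by at most $3L+1\le4L$.

A union bound in (10) now shows that, with probability at least $1-\delta$, every $\Gamma$ satisfies

$$\sum_j\psi_j(X_j)\ge-4L\big[2D^2\log(10nD)+\log(1/\delta)+1\big]\ge-\beta/4.\qquad\square$$

Let $\Gamma$ be nearly stationary, and put $H=\lambda\Gamma^{-1}$. The lower bound in (6), together with (5), gives $\lambda\Gamma^{-2}\preceq\sum_jB_j$. Thus, deterministically,

$$H\preceq\sum_j\Pi_j\preceq nI. \tag{11}$$

From now on we work on the event of Lemma 1. By (6), $\langle\nabla\mathcal F_\lambda,\Gamma-C\rangle\le\frac\beta2(D+\kappa)$. By (5) and (9), the same inner product equals

$$\sum_j\dim\mathcal V_j+\sum_jg_j-\beta D+\beta\kappa-\operatorname{tr}H+\lambda\operatorname{tr}(C\Gamma^{-2}).$$

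The last term is nonnegative. Dropping it and applying Lemma 1 yields

$$\sum_j\dim\mathcal V_j+\tfrac\beta4\kappa\le\operatorname{tr}H+2\beta D. \tag{12}$$

Now let $H_t=\lambda_t\Gamma_t^{-1}\to H_\infty$, with range $\mathcal Z$. By (11) and (12), $\kappa_t$ is bounded. Hence $\operatorname{tr}(CH_\infty)=\lim\lambda_t\kappa_t=0$, and so $\mathcal Z\subset\mathcal V$. In particular, $\mathcal Z\cap\mathcal R_j=\mathcal Z\cap\mathcal V_j$.

Let $\mathcal R_j'$ be a complement of this intersection in $\mathcal R_j$. Suppose that unit vectors $u_t\in\Gamma_t^{1/2}\mathcal R_j'$ have a limit point $u$. Since $H_t^{1/2}u_t\in\mathcal R_j'$, we have

$$H_\infty^{1/2}u\in\mathcal R_j'\cap\mathcal Z=\{0\},$$

so $u\perp\mathcal Z$. The range of $\Pi_{j,t}$ thus contains a subspace of dimension $\dim\mathcal R_j'$ that becomes orthogonal to $\mathcal Z$. Writing $\Pi_{\mathcal Z}$ for the orthogonal projector onto $\mathcal Z$, we conclude that

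$$\limsup_t\operatorname{tr}(\Pi_{\mathcal Z}\Pi_{j,t})\le P_j-\dim\mathcal R_j'=\dim(\mathcal Z\cap\mathcal V_j).$$

Pairing (11) with $\Pi_{\mathcal Z}$ gives $\operatorname{tr}H_\infty\le\sum_j\dim(\mathcal Z\cap\mathcal V_j)$. Substituting this into the limit of (12) proves the theorem. $\square$

### B. Proofs of Theorem 1 and Corollary 1

Let $\mathcal V(A)$ be the space of forms $g\circ A$ with $g$ vanishing on $A\mathcal U$, or equivalently with $g^\top\Phi(A)T=0$.

In case (i), call $A$ *admissible* if it has full row rank and $\Phi(A)T$ has the largest possible rank. These matrices form an open set with null complement. In case (ii), every selection of $p$ coordinates is admissible.

Let $\mathcal J$ be the sum of $\mathcal V(A)$ over admissible $A$. Steps 1 and 2 show that $\mathcal J\subset\mathcal Z\subset\mathcal V$ with the stated probability. Steps 3 to 5 show that $\mathcal J$ is almost surely subspace optimal. Every space between $\mathcal J$ and $\mathcal V$ inherits this property, so the theorem follows.

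**Step 1: every proper subspace $\mathcal Z'\subsetneq\mathcal J$ satisfies $\Pr[\mathcal V_j\not\subset\mathcal Z']\ge\theta$.**

In case (i), choose $v$ orthogonal to $\mathcal Z'$ but not to $\mathcal J$. We have $v\perp\mathcal V(A)$ exactly when $\Phi(A)v\in\operatorname{range}(\Phi(A)T)$. For some admissible $A$, the rank of $\Phi(A)[T,v]$ therefore exceeds the maximal rank of $\Phi(\cdot)T$. Minors are polynomials, so the same holds for almost every $A$.

In case (ii), fix a family of patterns and consider the dimension of the sum of their spaces $\mathcal V(A)$. Outside a proper algebraic set, these spaces have bases rational in $(U_1,\dots,U_m)$. The dimension therefore has a single generic value. Permuting coordinates preserves Lebesgue measure, so this value is unchanged when the family is permuted.

Some family of at most $D$ patterns spans $\mathcal J$, and hence so does each permuted copy. Every copy thus includes a pattern with $\mathcal V(A)\not\subset\mathcal Z'$. Averaging over permutations gives probability at least $1/D$.

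**Step 2: every proper $\mathcal Z'\subsetneq\mathcal J$ fails to contain more than $\theta n/4$ of the $\mathcal V_j$, with probability at least $1-\delta$.**

We use a sample compression argument (Littlestone & Warmuth, 1986). Replace $\mathcal Z'$ by the sum of the $\mathcal V_j$ it contains. This is the sum of at most $D$ of them, so there are at most $(n+1)^D$ index sets to consider.

Condition on the twists in one such set, and suppose that their sum is proper. By Step 1, each of the remaining $n/2$ or more spaces escapes this sum independently with probability at least $\theta$. Chernoff's inequality bounds the probability of at most $\theta n/4$ escapes by $e^{-\theta n/16}$. By (8), $(n+1)^De^{-\theta n/16}\le\delta$, which proves the claim.

Now $2\beta D=\theta n/4$, and (8) is the lower bound on $\beta$ in Theorem 2. Applying that theorem conditionally on the twists shows that $\mathcal Z\subset\mathcal V$ and that $\mathcal Z\cap\mathcal J$ cannot be proper in $\mathcal J$.

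Steps 1 and 2 apply equally to the row spaces of the $\Phi(A)$, by replacing $T$ with $0$. These spaces span $\mathbb R^D$. In case (i) this is because powers of linear functions span all forms, and in case (ii) it follows from our choice of monomials. Taking $\mathcal Z'=v^\perp$ gives the hypothesis of Proposition 1. The total failure probability is at most $3\delta$.

**Step 3: normals in the observation space.**

Say that $A$ *resolves* $x\in\mathcal S_k$ if the gradients at $Ax$ of the forms vanishing on $A\mathcal U$ fill $(A\mathcal S_k)^\perp$. We claim:

$(\ast)$ Almost every $A$ in case (i), and every admissible $A$ in case (ii), resolves $\mu_k$-almost every $x$, for each $k$.

For $l\ne k$ we have $A\mathcal S_k\not\subset A\mathcal S_l$. In case (i), this holds because almost every $A$ is injective on $\mathcal S_l+\operatorname{span}(v)$, for a fixed $v\in\mathcal S_k\setminus\mathcal S_l$. In case (ii) it follows from genericity. Hence, almost surely, $Ax\ne0$ and $Ax\notin A\mathcal S_l$ for all $l\ne k$.

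Choose linear functions $h$ and $\ell_l$ that equal one at $Ax$, with $\ell_l$ vanishing on $A\mathcal S_l$. For any linear $\ell$ vanishing on $A\mathcal S_k$, the form

$$\ell\,h^{q-m}\prod_{l\ne k}\ell_l$$

vanishes on $A\mathcal U$ and has gradient $\ell$ at $Ax$. This proves $(\ast)$.

**Step 4: recovery of the subspaces.**

Let $x_j\in\mathcal S_k$. The gradients at $x_j$ of members of $\mathcal J$ lie in $\mathcal S_k^\perp$. By $(\ast)$ and Fubini's theorem, almost surely $x_j$ is resolved by almost every $A$ in case (i), and by every pattern in case (ii).

Take any $v\notin\mathcal S_k$. Since $p\ge d_k+1$, some admissible $A$ that resolves $x_j$ is injective on $\mathcal S_k+\operatorname{span}(v)$. Then some $f\in\mathcal V(A)$ has $v^\top\nabla f(x_j)\ne0$. The gradients therefore fill $\mathcal S_k^\perp$.

**Step 5: recovery of the points.**

*Case (i).* We differentiate an equation with respect to the projection, a classical device from elimination theory.

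Almost surely $A_j$ is admissible and resolves $x_j$. Some $g$ vanishing on $A_j\mathcal U$ therefore has $\nabla g(y_j)\ne0$. Fix $M\in\mathbb R^{p\times d}$. Let $g_t$ be the orthogonal projection of $g$ onto the forms vanishing on $(A_j+tM)\mathcal U$. For small $t$, the matrix $A_j+tM$ is admissible and this space has constant dimension, so $g_t$ is differentiable.

The derivative $f$ of $g_t\circ(A_j+tM)$ at $t=0$ belongs to $\mathcal J$. For $z\in\mathcal X_j$,

$$f(z)=\dot g_0(y_j)+\nabla g(y_j)^\top Mz=\nabla g(y_j)^\top M(z-x_j),$$

where the second equality uses $f(x_j)=0$. As $M$ varies, these are all the affine functions on $\mathcal X_j$ that vanish at $x_j$. Thus $x_j$ is the only common zero, and it can be found by linear algebra.

*Case (ii).* Let $x=x_j=U_kc$ have pattern $\Omega$. Suppose that $z\in\mathcal X_j$ is a common zero of $\mathcal J$ with $z_i\ne x_i$ for some $i\notin\Omega$.

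On every pattern, $z$ agrees with some point of $\mathcal U$. Otherwise a product of linear functions would belong to $\mathcal J$ and be nonzero at $z$. Pick distinct $a,b\in\Omega$. There are then $u\in\mathcal S_l$ and $u'\in\mathcal S_{l'}$ that agree with $z$ on $(\Omega\setminus\{a\})\cup\{i\}$ and $(\Omega\setminus\{b\})\cup\{i\}$, respectively.

By genericity, any $p-1\ge r$ coordinates determine a point of any one subspace. There are three possibilities.

- If $l=k$, then $u=x$, which contradicts $z_i\ne x_i$. The same applies if $l'=k$.
- If $l=l'\ne k$, then $u$ and $u'$ share $p-1$ coordinates and are equal. Hence $A_jx\in A_j\mathcal S_l$, which Step 3 excludes.
- If $k,l,l'$ are distinct, fix $d_l$ coordinates $\Lambda\subset\Omega\setminus\{a\}$. With subscripts selecting rows, $u_i=(U_l)_i(U_l)_\Lambda^{-1}(U_k)_\Lambda c$. The analogous formula for $u_i'$ does not involve $U_l$. Varying row $i$ of $U_l$ shows that $u_i-u_i'$ is generically a nonzero linear function of $c$. It is thus almost surely nonzero, contradicting $u_i=z_i=u_i'$.

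Only finitely many null events have been excluded. The argument used only forms in the variables $\Omega\cup\{i\}$, so each missing entry is the unique common real root of univariate polynomials. This proves Theorem 1. $\square$

For Corollary 1, only $(\ast)$ and case (ii) of Step 5 need new proofs.

**Lemma 2.** *Let $e\ge rs$ and $m\le\binom{s+q-1}{q}-s+1$. For almost all $U_l\in\mathbb R^{e\times d_l}$, the following hold.*

*(a) The map $g\mapsto(g\circ U_1,\dots,g\circ U_m)$ sends the forms on $\mathbb R^e$ onto all $m$-tuples of forms.*

*(b) For each $k$, the gradients at $U_kc$ of the forms in its kernel fill $\operatorname{range}(U_k)^\perp$, for all $c$ outside the zero set of a nonzero homogeneous polynomial.*

*Proof.* Fix $k$, and consider the map

$$g\mapsto\big(g\circ U_1,\dots,g\circ U_m,\nabla g(U_kc)\big).$$

The chain rule confines its image to a subspace of codimension $d_k$. The two conclusions hold at $(U,c)$ exactly when the image is that whole subspace. This is a condition on minors, which are polynomial in $(U,c)$ and homogeneous in $c$. One example therefore suffices.

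Choose $v_1,\dots,v_m\in\mathbb R^s$ so that the $m-1+s$ functionals $g(v_l)$, $l\ne k$, and $\partial_ig(v_k)$, $i\le s$, are independent on forms in $s$ variables. This can be done greedily, since point evaluations span the dual space.

View the first $rs$ coordinates of $\mathbb R^e$ as an $r\times s$ matrix $X$. Put $\mathcal T_l=\{av_l^\top:a\in\mathbb R^r\}$, and let $U_l$ be a basis of any $d_l$-dimensional subspace of $\mathcal T_l$. For $b\in\mathbb R^r$, the form $g(X^\top b)$ equals $(a^\top b)^qg(v_l)$ at $av_l^\top$. By Euler's identity, all $m$ values $g(v_l)$ can be prescribed. Since powers span the forms, (a) holds even for the larger spaces $\mathcal T_l$.

Now fix $x=U_kc=av_k^\top\ne0$, and a linear $h$ with $h(x)=1$. We can choose $g$ vanishing at every $v_l$ with any prescribed gradient $w\perp v_k$ at $v_k$. Then $g(X^\top b)$ has gradient $(a^\top b)^{q-1}bw^\top$ at $x$. These gradients, together with those of $z_ih^{q-1}$ for $i>rs$, span $\mathcal T_k^\perp$.

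Finally, let $\ell\in\mathcal T_k$ be orthogonal to $\operatorname{range}(U_k)$. By (a) for the $\mathcal T_l$, some form equals $\ell h^{q-1}$ on $\mathcal T_k$ and vanishes on the other $\mathcal T_l$. Its gradient at $x$ is $\ell$ modulo $\mathcal T_k^\perp$. This proves (b). $\square$

Applying (b) to the matrices $AU_l$ gives $(\ast)$, using Fubini's theorem in case (i).

For case (ii) of Step 5, choose $\Omega_0\subset\Omega$ of size $p-1\ge rs$, an index $a\in\Omega_0$, and an index $i\notin\Omega$. By (a), some form $g$ in the variables $\Omega_0$ agrees with $z_a^{q-1}z_i$ on $\mathcal U$. Then $z_a^{q-1}z_i-g$ belongs to $\mathcal J$, and it equals $x_a^{q-1}(z_i-x_i)$ on $\mathcal X_j$. Since $x_a\ne0$ almost surely, this determines $x_i$. Corollary 1 follows. $\square$

### C. Proofs of Propositions 1 and 2

**Proposition 1.** Orthonormalize the rows of each $\Phi_j$ and transform $\eta_j$ accordingly. This changes the cost only by a constant. By compactness, there is $c_0\in(0,1]$ such that each unit vector $v$ has $\|\Phi_jv\|^2\ge c_0$ for more than $2\beta D$ indices.

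Let $a\le b$ be the extreme eigenvalues of $\Gamma$, and let $v$ be a top unit eigenvector. From $\Gamma\succeq aI+(b-a)vv^\top$ we get

$$\log|\Phi_j\Gamma\Phi_j^\top|\ge P_j\log a+\log\big(1+(b/a-1)\|\Phi_jv\|^2\big).$$

Put $\alpha=\sum_jP_j-\beta D\in(0,nD]$. Summing and using $\log|\Gamma|\le D\log b$ gives

$$\mathcal F_\lambda(\Gamma)\ge\alpha\log a+\lambda/a+\beta D\log(b/a)+n\log c_0 .$$

Sublevel sets are therefore compact, so a minimizer exists. For $\lambda\le1$, the initial cost exceeds the minimum by at most $nD\log(1/\lambda)+O(1)$.

Let $\sigma_i$ be the eigenvalues of $\Gamma^{-1/2}\Gamma^+\Gamma^{-1/2}$. Up to a constant, the EM majorizer at $\Gamma$ is $\Gamma'\mapsto(n-\beta)[\operatorname{tr}(\Gamma'^{-1}\Gamma^+)+\log|\Gamma'|]$. Hence

$$\mathcal F_\lambda(\Gamma)-\mathcal F_\lambda(\Gamma^+)\ge(n-\beta)\sum_i(\sigma_i-1-\log\sigma_i).$$

Equations (4) and (5) give $\Gamma(\nabla\mathcal F_\lambda)\Gamma=(n-\beta)(\Gamma-\Gamma^+)$. If (6) fails, some $|\sigma_i-1|$ therefore exceeds $\epsilon=\beta/(2(n-\beta))\le1/2$. The cost then falls by at least $(n-\beta)\epsilon^2/3\ge\beta^2/(12n)$. Dividing the initial gap by this amount proves the bound. $\square$

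**Proposition 2.** Put $b_j=\Gamma^{1/2}B_j\nu(x_j)$ and $\tilde b_j=\Gamma^{1/2}B_j\nu(\tilde x_j)$, and let $\epsilon=\beta/(6n^2)\le1$. Stationarity of the noisy cost implies

$$\sum_j\tilde b_j\tilde b_j^\top+\lambda\Gamma^{-1}\preceq nI.$$

Hence $\|\tilde b_j\|\le\sqrt n$. Since $\Gamma^{1/2}B_j=\Pi_j\Gamma^{-1/2}$, we also have $\|\tilde b_j-b_j\|\le\epsilon\sqrt n$. The noiseless gradient thus satisfies

$$\|\Gamma^{1/2}(\nabla\mathcal F_\lambda)\Gamma^{1/2}\|=\Big\|\sum_j(\tilde b_j\tilde b_j^\top-b_jb_j^\top)\Big\|\le3n^2\epsilon=\beta/2.\qquad\square$$

### D. Proof of Proposition 3

For each $j$, the vectors $A_jv_1,A_jv_2$ form a basis of $\mathbb R^2$. Write $y_j=c_{1j}A_jv_1+c_{2j}A_jv_2$. Call $j$ *fitted* if its pattern is $\{1,2\}$ or $\{2,3\}$. Exactly one coefficient is nonzero for a fitted index, and both are nonzero otherwise.

Let $\omega^*$ be the parameter point with $\Gamma_i=v_iv_i^\top$ and $w_{ij}=c_{ij}^2$. Write $\Psi_j=\Sigma_j-\lambda I$.

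Multiplying $\Gamma_i$ by a positive scalar and dividing its weights by that scalar leaves (2) unchanged. We may therefore fix $\operatorname{tr}\Gamma_i=\|v_i\|^2$. Within this feasible set, choose a compact neighborhood $\mathcal N$ of $\omega^*$ on which the positive weights stay positive and $\Psi_j\succ0$ for unfitted $j$. Let $\omega_\lambda$ minimize (2) over $\mathcal N$. It suffices to prove that $\omega_\lambda\to\omega^*$, because $\omega_\lambda$ is then a local minimizer for small $\lambda$.

For fitted $j$, take a unit vector $o_j\perp y_j$. In two dimensions,

$$Q_j:=y_j^\top\Sigma_j^{-1}y_j=\|y_j\|^2\,o_j^\top\Sigma_jo_j/|\Sigma_j| .$$

The $j$-th term of (2) therefore equals $1+\log(\lambda\|y_j\|^2)+e_j$, where

$$e_j=(Q_j-1-\log Q_j)+\log\big(1+o_j^\top\Psi_jo_j/\lambda\big).$$

Both summands are nonnegative, and $e_j(\omega^*)\to0$ as $\lambda\to0$. The sum $h(\omega,\lambda)$ of the unfitted terms is continuous on $\mathcal N\times[0,1]$. Minimality gives

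$$\sum_{j\text{ fitted}}e_j(\omega_\lambda)+h(\omega_\lambda,\lambda)\le h(\omega^*,0)+o(1). \tag{13}$$

Pass to a subsequence along which $\omega_\lambda\to\bar\omega$. The $e_j$ are bounded, so $o_j^\top\bar\Psi_jo_j=0$ for every fitted $j$. Thus $\bar\Gamma_1$ annihilates $(1,-1,0)$ and $(0,3,-1)$, while $\bar\Gamma_2$ annihilates $(1,-2,0)$ and $(0,1,-1)$. The trace constraint gives $\bar\Gamma_i=v_iv_i^\top$. The same equations force $\bar w_{ij}=0$ whenever $c_{ij}=0$.

With these bases,

$$h(\bar\omega,0)=\text{const}+\sum_{j\text{ unfitted}}\sum_i\big(c_{ij}^2/\bar w_{ij}+\log\bar w_{ij}\big).$$

This is uniquely minimized at $\bar w_{ij}=c_{ij}^2$. By (13), the unfitted weights take these values, and every $e_j(\omega_\lambda)\to0$.

For fitted $j$ we now have $Q_j\to1$ and $o_j^\top\Psi_jo_j=o(\lambda)$. Express $\Psi_j$ in the basis $(y_j/\|y_j\|,o_j)$. Positive semidefiniteness gives $\Psi_{12}^2\le\Psi_{11}\Psi_{22}=o(\lambda)$. Consequently,

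$$\|y_j\|^2/Q_j=\lambda+\Psi_{11}-\Psi_{12}^2/(\lambda+\Psi_{22})\longrightarrow\bar\Psi_{11}.$$

Hence $\bar\Psi_{11}=\|y_j\|^2$, which fixes the remaining weight at $c_{ij}^2$. Every limit point of $\omega_\lambda$ is therefore $\omega^*$. $\square$

## References

Chung, Y., Gelman, A., Rabe-Hesketh, S., Liu, J., and Dorie, V. Weakly informative prior for point estimation of covariance matrices in hierarchical models. *J. Educational and Behavioral Statistics*, 40(2), 2015.

Dempster, A.P., Laird, N.M., and Rubin, D.B. Maximum likelihood from incomplete data via the EM algorithm. *J. Royal Statistical Society, Series B*, 39(1), 1977.

Eriksson, B., Balzano, L., and Nowak, R. High-rank matrix completion. *International Conference on Artificial Intelligence and Statistics*, 2012.

Ge, R., Jin, C., and Zheng, Y. No spurious local minima in nonconvex low rank problems: A unified geometric analysis. *International Conference on Machine Learning*, 2017.

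Goldberg, P.W. and Jerrum, M.R. Bounding the Vapnik-Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18, 1995.

Goyens, F., Cartis, C., and Eftekhari, A. Nonlinear matrix recovery using optimization on the Grassmann manifold. arXiv:2109.06095, 2021.

Li, H., Johnson, J., and Pimentel-Alarcón, D. High rank matrix completion via Grassmannian proxy fusion. arXiv:2602.02565, 2026.

Littlestone, N. and Warmuth, M. Relating data compression and learnability. Technical report, University of California, Santa Cruz, 1986.

Ongie, G., Willett, R., Nowak, R., and Balzano, L. Algebraic variety models for high-rank matrix completion. *International Conference on Machine Learning*, 2017.

Ongie, G., Pimentel-Alarcón, D., Balzano, L., Willett, R., and Nowak, R. Tensor methods for nonlinear matrix completion. *SIAM J. Mathematics of Data Science*, 3(1), 2021.

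Pauwels, E., Putinar, M., and Lasserre, J.B. Data analysis from empirical moments and the Christoffel function. *Foundations of Computational Mathematics*, 21, 2021.

Pimentel-Alarcón, D. and Nowak, R. The information-theoretic requirements of subspace clustering with missing data. *International Conference on Machine Learning*, 2016.

Tsakiris, M. and Vidal, R. Theoretical analysis of sparse subspace clustering with missing entries. *International Conference on Machine Learning*, 2018.

Vidal, R., Ma, Y., and Sastry, S. Generalized principal component analysis (GPCA). *IEEE Trans. Pattern Analysis and Machine Intelligence*, 27(12), 2005.

Warren, H.E. Lower bounds for approximation by nonlinear manifolds. *Trans. American Mathematical Society*, 133, 1968.

Wipf, D., Dong, Y., and Xin, B. Subspace clustering with a twist. *Conference on Uncertainty in Artificial Intelligence*, 2016.

Xin, B. and Wipf, D. Pushing the limits of affine rank minimization by adapting probabilistic PCA. *International Conference on Machine Learning*, 2015.
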